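# A Short Convergence Proof for Transition-Time Optimization in Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Axelsson, Wardi, Egerstedt and Verriest analyzed an algorithm for autonomous switched systems that alternates between computing Kuhn-Tucker switching times and inserting a mode by an Armijo step. They proved that its optimality measure tends to zero, assuming finitely many $C^2$ vector fields of at most linear growth and a $C^2$ running cost. We give a short, self-contained proof for the same algorithm under the same assumptions. A step along their piecewise-linear search curve overwrites the schedule on a single interval, and its effect on the cost follows from one integration by parts. The argument also shows that the values of the optimality measure are square summable.

**Keywords.** Switched Systems, Mode Insertion, Needle Variations, Armijo Step Size, Convergence

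## I. INTRODUCTION

Let $\{f_a\}_{a\in A}$ be a finite family of vector fields on $\mathbb R^n$, and fix $x_0\in\mathbb R^n$ and $T>0$. A piecewise-constant signal $u:[0,T)\to A$ selects the active mode of the system

$$\dot x=f_{u(t)}(x),\qquad x(0)=x_0, \tag{1}$$

and incurs the cost

$$J(u)=\int_0^T L(x(t))\,dt. \tag{2}$$

The scheduling problem is to make $J$ small by choosing both the order of the modes and the switching times.

Ref. [1] studies an algorithm that optimizes the switching times, inserts the mode whose insertion derivative $\Theta$ is most negative, and repeats. Its main result, Theorem 4.1, is that $\Theta\to0$ under the smoothness and growth conditions of Assumption 2.1 below. The difficulty is that the number of switching times grows without bound, and that a new mode may push arbitrarily many of them aside as it expands. The proof in [1] follows the gradient of $J$ along the resulting broken line. It compares the costates of different schedules, rearranges sums over the displaced switching times, and adds up the descent segment by segment.

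The algorithm rests on the derivative formulas of Ref. [2] and received a journal treatment in Ref. [3].¹ Ref. [4] developed a related scheme with constraints and continuous inputs. Refs. [5], [6] proposed algorithms that change the mode on many intervals at once. The analysis in [5] also proceeds interval by interval, with a perturbation estimate for the insertion derivative, and it concludes with a limit superior. Ref. [7] gives a brief analysis, based on cited sensitivity results, of a relaxed-control algorithm with a time-integrated optimality measure. The theorems of [4]–[7] concern algorithms other than that of [1].

This paper proves the theorem of [1] without differentiating along the broken line. However many switching times a step displaces, it changes the signal $u$ on just one interval. At a Kuhn-Tucker point, the resulting change in cost is the length of that interval times the insertion derivative, up to a uniformly quadratic error. It follows that one fixed step size passes the Armijo test at every iteration.

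The ingredients have precedents. Lemma 4.1 is a case of the classical cost-increment formula, which goes back to Rozonoer [8]. Such formulas underlie the strong-variation methods of Mayne and Polak [9] and Lyubushin [10], which obtain descent by changing the control on a small set; see [11, Lemma 2] for a recent variant. The continuity of the insertion derivative at Kuhn-Tucker points is due to [2], and Lemma 4.2 adds a uniform Lipschitz bound. Our contribution is to reduce the theorem of [1] to these two facts. Both are proved here, using only Taylor's formula and Gronwall's inequality.

Sections II and III state the problem and the algorithm, Section IV contains the proof, and Section V compares it with the original.

¹ We have not consulted the full text of [3] and rely on its description in [5]. Detailed comparisons in this paper are with [1].

## II. BACKGROUND

A *schedule* consists of a sequence $\sigma=(a_1,\dots,a_{N+1})$ in $A$ and switching times satisfying

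$$0=\tau_0\le\tau_1\le\dots\le\tau_N\le\tau_{N+1}=T. \tag{3}$$

Its signal is $u(t)=a_j$ for $t\in[\tau_{j-1},\tau_j)$. Modes of zero duration are allowed, and the cost depends only on the signal. Let $P_\sigma$ be the problem of minimizing $J$ subject to (3) with $\sigma$ fixed. At a *Kuhn-Tucker point* of $P_\sigma$, the one-sided derivative of $J$ in every feasible direction is nonnegative. We use no other property of such points.

The following hypothesis, that of [1], is in force throughout.

**Assumption 2.1.** The functions $L$ and $f_a$, $a\in A$, are of class $C^2$ on $\mathbb R^n$. There is $K>0$ with $\|f_a(x)\|\le K(\|x\|+1)$ for all $a$ and $x$.

The costate of a signal $u$ with state $x$ is the continuous solution of

$$\dot p^\top=-p^\top f_{u(t)}'(x)-L'(x),\qquad p(T)=0, \tag{4}$$

where a prime denotes the derivative with respect to the state.

We use Gronwall's inequality in the following form. If $w$ is continuous and piecewise $C^1$ on $[0,T]$, and $\|\dot w\|\le k\|w\|+r(t)$ with $k\ge0$ and $r\ge0$ integrable, then

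$$\sup_t\|w(t)\|\le e^{kT}\Big(\|w(0)\|+\int_0^T r\,dt\Big).$$

By time reversal, $w(0)$ may be replaced by $w(T)$.

Hence every state trajectory exists on $[0,T]$ and lies in the closed ball $B$ of radius $e^{KT}(\|x_0\|+KT)$ about the origin. Let $M$ bound $L$, all the $f_a$, and their first two derivatives on $B$. Gronwall's inequality applied to (4) gives $\|p\|\le MTe^{MT}$. Thus

$$J,\ x,\ \dot x,\ p,\ \dot p\quad\text{are bounded uniformly over all schedules.} \tag{5}$$

The constants implied by $O(\cdot)$ below depend only on $\{f_a\}$, $L$, $x_0$ and $T$. In particular, they do not depend on $N$.

For $b\in A$ and an interval $I=[s_1,s_2)\subset[0,T)$ of length $|I|$, let $u^{b,I}$ be the signal equal to $b$ on $I$ and to $u$ elsewhere. The *insertion derivative* of mode $b$ at time $\tau\in[0,T]$ is

$$\lim_{\delta\downarrow0}\frac{J(u^{b,I})-J(u)}{\delta},\qquad I=[\tau-\delta/2,\tau+\delta/2), \tag{6}$$

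with $I=[0,\delta)$ if $\tau=0$ and $I=[T-\delta,T)$ if $\tau=T$. Let $\Theta(u)$ be the minimum of (6) over $b$ and $\tau$. Section IV shows that at a Kuhn-Tucker point the limits exist, the minimum is attained, and $\Theta(u)\le0$.

**Algorithm 2.1** ([1]). Start from any schedule, and for $m=1,2,\dots$ do the following.

*Step 1.* By feasible descent, compute a Kuhn-Tucker point of $P_\sigma$ for the current sequence $\sigma$. Call its signal $u_m$.

*Step 2.* Compute $\Theta_m:=\Theta(u_m)$ and a pair $(b,\tau)$ attaining it.

*Step 3.* If $\Theta_m=0$, stop. Otherwise add two switching times, both equal to $\tau$, with mode $b$ between them.

Our $\Theta_m$ is written $\Theta_{N(m)}$ in [1]. Step 3 leaves the signal unchanged. If $\tau$ coincides with existing switching times, the new pair may take any position among them.

## III. INNER ALGORITHM AND DESCENT CURVE

After an insertion, Step 1 begins with a prescribed move. Write $u=u_m$ and $\theta=-\Theta_m>0$. Let $\bar t(0)=(t_j(0))_j$ be the enlarged vector of switching times, in which the new pair is $t_{i-1}(0)=t_i(0)=\tau$.

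The search curve $\bar t(\lambda)$, $\lambda\ge0$, of [1, Eqs. (13)–(17)] is the following motion. The point $t_{i-1}$ travels left at speed $\theta$ until it reaches $0$, and $t_i$ travels right at speed $\theta$ until it reaches $T$. Any other switching time rests until the moving point on its side reaches it, and then travels with that point. With $t^-=\max\{0,\tau-\lambda\theta\}$ and $t^+=\min\{T,\tau+\lambda\theta\}$, this reads

$$t_j(\lambda)=\begin{cases}\min\{t_j(0),t^-\},& j<i,\\ \max\{t_j(0),t^+\},& j\ge i.\end{cases}$$

On $[t^-,t^+)$ the active mode is $b$. At any other time $t$ we have $t_j(\lambda)\le t$ if and only if $t_j(0)\le t$, for every $j$, so the active mode is unchanged. Therefore the signal of $\bar t(\lambda)$ is

$$u^{b,I_\lambda},\qquad I_\lambda:=[\tau-\lambda\theta,\tau+\lambda\theta)\cap[0,T). \tag{7}$$

Fix, for the whole run, a constant $\alpha\in(0,1)$ and positive *trial steps* $\lambda(0),\lambda(1),\dots$ decreasing to $0$.

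**Algorithm 3.1** ([1]; this is Step 1 of Algorithm 2.1 after an insertion).

*Step 1.* Let $\lambda_{next}$ be the largest trial step $\lambda$ that passes the Armijo test

$$J(u^{b,I_\lambda})-J(u)\le-\alpha\lambda\theta^2. \tag{8}$$

*Step 2.* From $\bar t(\lambda_{next})$, proceed to a Kuhn-Tucker point by any feasible method that does not increase $J$.

## IV. CONVERGENCE ANALYSIS

For a signal $u$ with state $x$ and costate $p$, and for $b\in A$, put

$$D_b(t):=p(t)^\top\big(f_b(x(t))-f_{u(t)}(x(t))\big),\qquad t\in[0,T),$$

and define $D_b(T)$ as the left limit. The first lemma gives the cost of overwriting an interval, which may contain any number of switching times.

**Lemma 4.1.** For every signal $u$, mode $b$ and interval $I$,

$$J(u^{b,I})-J(u)=\int_I D_b(t)\,dt+O(|I|^2).$$

*Proof.* Let $y$ be the state of $u^{b,I}$ and let $z=y-x$. Writing $f$ for $f_{u(t)}$, we have $z(0)=0$ and

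$$\dot z=f(y)-f(x)+\mathbf 1_I\,\big(f_b(y)-f(y)\big).$$

Thus $\|\dot z\|\le M\|z\|+2M\mathbf 1_I$, and Gronwall's inequality gives $\sup_t\|z\|=O(|I|)$. By (4), at all but finitely many times,

$$\begin{aligned}
L(y)-L(x)+\frac{d}{dt}(p^\top z)
={}&\big[L(y)-L(x)-L'(x)z\big]\\
&+p^\top\big[f(y)-f(x)-f'(x)z\big]\\
&+\mathbf 1_I\,p^\top\big(f_b(y)-f(y)\big).
\end{aligned}$$

The two square brackets are Taylor remainders on the ball $B$, so the first two terms on the right are $O(|I|^2)$. The last term is $\mathbf 1_I\,(D_b+O(|I|))$, because $y=x+O(|I|)$. Integrating over $[0,T]$ gives the claim, since $p^\top z$ vanishes at both ends. ∎

The second lemma is the only place where the Kuhn-Tucker condition is used.

**Lemma 4.2.** If $u$ is the signal of a Kuhn-Tucker point, then each $D_b$ is Lipschitz on $[0,T]$ with constant $O(1)$.

*Proof.* Between switching times, $\dot D_b=O(1)$ by (5). It therefore suffices to show that $D_b$ has no jumps. Let $s\in(0,T)$ be a switching time, and let $a$ and $c$ be the values of $u$ just before and just after $s$. The jump of $D_b$ at $s$ is

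$$\kappa=p(s)^\top\big(f_a(x(s))-f_c(x(s))\big).$$

Shift all the switching times that equal $s$ together, by $+\delta$ or by $-\delta$. For small $\delta>0$ both shifts are feasible, and they produce the signals $u^{a,[s,s+\delta)}$ and $u^{c,[s-\delta,s)}$, respectively. By Lemma 4.1, the derivatives of $J$ in these two directions are $D_a(s^+)=\kappa$ and $D_c(s^-)=-\kappa$. Both are nonnegative, so $\kappa=0$. ∎

Together, the lemmas give a constant $C>0$ such that, at every Kuhn-Tucker point of every $P_\sigma$,

$$\big|J(u^{b,I})-J(u)-|I|\,D_b(\tau)\big|\le C|I|^2 \tag{9}$$

for every mode $b$, interval $I$, and $\tau$ in the closure of $I$.

In particular, the insertion derivative (6) exists and equals $D_b(\tau)$. Its minimum $\Theta(u)$ is attained because $A$ is finite and each $D_b$ is continuous, and $\Theta(u)\le0$ because $D_{u(t)}(t)=0$. By (5) we may enlarge $C$ so that also $|\Theta(u)|\le C$.

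Let $\lambda_*>0$ be the largest trial step satisfying

$$\lambda_*\le\min\Big\{\frac TC,\ \frac{1-\alpha}{4C}\Big\}. \tag{10}$$

This number does not depend on the iteration.

**Proposition 4.1.** Whenever $\Theta_m<0$, the step $\lambda_{next}$ is well defined and

$$J(u_{m+1})-J(u_m)\le-\alpha\lambda_*\Theta_m^2. \tag{11}$$

*Proof.* We use the notation of Section III, so that $D_b(\tau)=-\theta$. The interval $I=I_{\lambda_*}$ has length $\min\{\tau,\lambda_*\theta\}+\min\{T-\tau,\lambda_*\theta\}$. Since $\lambda_*\theta\le T$ by (10), it follows that $\lambda_*\theta\le|I|\le2\lambda_*\theta$. By (9) and (10),

$$J(u^{b,I})-J(u)\le-\theta|I|+C|I|^2\le-(1-4C\lambda_*)\lambda_*\theta^2\le-\alpha\lambda_*\theta^2.$$

So $\lambda_*$ passes the test (8). Hence $\lambda_{next}$ exists and $\lambda_{next}\ge\lambda_*$. Step 1 of Algorithm 3.1 therefore lowers $J$ by at least $\alpha\lambda_*\theta^2$, and Step 2 does not raise it. ∎

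The main theorem of [1] now follows, with an additional bound.

**Theorem 4.1.** Let Assumption 2.1 hold, and suppose that Algorithm 2.1, with Algorithm 3.1 as its inner algorithm, generates an infinite sequence $\{u_m\}$. Then

$$\sum_{m=1}^\infty\Theta_m^2\le\frac{J(u_1)-\inf J}{\alpha\lambda_*}<\infty,$$

where the infimum is over all schedules. In particular, $\lim_{m\to\infty}\Theta_m=0$.

*Proof.* Sum (11) over $m$. The left side telescopes, and $J$ is bounded below by (5). ∎

## V. CONCLUSIONS

The convergence theorem of [1] follows from the description (7) of the search curve and the single estimate (9). The proof has no counterpart of the gradient comparison in Lemma 4.5 of [1], which occupies Eqs. (22)–(39) there. It needs no perturbed costate, no sums over switching times or curve segments, and no imported derivative formulas.

The argument covers coincident switching times, curves that reach $0$ or $T$, and any fixed sequence of positive trial steps decreasing to zero, without separate cases. It also improves the guaranteed decrease per iteration from order $\Theta_m^4$ in [1, Eq. (46)] to order $\Theta_m^2$.
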